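\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Proof of Mean-Square Stability for Diffusion Learning Over Competing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers two teams of networked agents that play a strongly monotone game using stochastic gradients and a constant step size $\mu$. Zhao, Cai, and Sayed proved that their diffusion algorithms ATC-ITC and ATC-C approach the Nash equilibrium up to a mean-square error of order $\mu$. We give a short, self-contained proof of their theorem that treats both algorithms together. It is one induction on the distance of the network from the equilibrium, and it needs neither Jordan decompositions nor a contraction estimate for the consensus error. The error recursion holds from the first iteration with explicit constants. Two hypotheses of the original theorem, bounded gradient disagreement and the zero-sum condition, turn out to be unnecessary.
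\end{abstract}

\begin{IEEEkeywords}
Competing networks, diffusion learning, Nash equilibrium, mean-square stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies let a network learn from streaming data through exchanges between neighbors. In the competing networks model \cite{vlaski,zhao}, two such networks face each other. The agents $\cN^{(1)}=\{1,\dots,K_1\}$ of Team 1 choose a strategy $x$, the agents $\cN^{(2)}=\{K_1+1,\dots,K\}$ of Team 2 choose a strategy $y$, and the teams solve
\begin{subequations}\label{eq:game}
\begin{align}
\min_{x\in\mathbb{R}^{M_1}} J^{(1)}(x,y)&\triangleq\sum_{k\in\cN^{(1)}}p_kJ_k(x,y),\\
\min_{y\in\mathbb{R}^{M_2}} J^{(2)}(x,y)&\triangleq\sum_{k\in\cN^{(2)}}p_kJ_k(x,y).
\end{align}
\end{subequations}
The positive weights $p_k$ add up to one in each team. Agent $k$ sees only noisy gradients of its own risk $J_k$, which need not be convex.

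Zhao, Cai, and Sayed \cite{zhao} introduced the algorithms \textbf{ATC-ITC} and \textbf{ATC-C} for this problem. Their main result \cite[Theorem 1]{zhao} compares the network centroid $\bz_{c,i}$ with the Nash equilibrium $z^\star$. It states that, for small $\mu$ and after $O(\log(1/\mu))$ iterations,
\begin{equation}\label{eq:target1}
\E\|\bz_{c,i}-z^\star\|^2\le d\,\E\|\bz_{c,i-1}-z^\star\|^2+O(\mu^2),
\end{equation}
where $d<1$ depends only on $\mu$ and on the monotonicity and Lipschitz constants, and that
\begin{equation}\label{eq:target2}
\limsup_{i\to\infty}\E\|\bz_{c,i}-z^\star\|^2\le O(\mu).
\end{equation}

We prove both statements by the following argument. Suppose that the network has so far stayed within root-mean-square distance $\rho$ of the equilibrium. Then all gradients used so far are bounded, so the agents are within $O(\mu)$ of their centroid. Expanding one square now gives \eqref{eq:target1}. In turn, \eqref{eq:target1} keeps the network within distance $\rho$ for one more iteration.

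\subsection{Related works}

The competing diffusion algorithm and its consensus analysis are due to Vlaski and Sayed \cite{vlaski}. The proof of \eqref{eq:target1}--\eqref{eq:target2} in \cite{zhao} takes four appendices and eight lemmas besides the existence of $z^\star$. It first establishes consensus, separately for each algorithm, through four Jordan decompositions and coupled recursions for the transformed errors. It then studies the centroid as a perturbed contraction. Later works by the same group address further error moments and the steady-state performance of competing diffusion \cite{shashkov}, and games with more than two teams \cite{perng}. Wei and Wang \cite{wei} compute the bias caused by opponent inference in a particular quadratic game, for which they also give a short stability argument. Our comparison of proofs is with \cite{zhao}, which contains the only proof of the full theorem known to us.

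The ingredients of our argument are classical. Bounding disagreement by unrolling the iteration goes back at least to Nedi\'c and Ozdaglar \cite{nedic}, and our expansion of the square is the usual one in stochastic approximation \cite[Sec.~2.1]{nemirovski}. Both works assume bounded gradients, the second in mean square. For cooperative minimization, the works \cite{yuan,jakovetic} prove such bounds in a separate preliminary step. The closest method is that of Choi and Kim \cite[Theorem 4.1]{choi}, who prove by induction that deterministic decentralized gradient descent has bounded iterates. They use two coupled one-step contractions, for doubly stochastic weights, and obtain the consensus and convergence rates in a second pass. Here the desired recursion \eqref{eq:target1} itself closes the induction, and the network enters only through the sum of one series.

Concise contraction analyses are also available for diffusion with symmetric weights and strongly convex objectives \cite{larsson}, and for gradient play in a norm weighted by a Perron vector \cite{bianchi}. They do not apply directly to the present algorithms, whose mixing matrices are reducible and have stationary vectors that vanish on an entire team.

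\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:target1}--\eqref{eq:target2} for both algorithms by one induction (Appendix~\ref{app:main}). The only preparation is the existence of $z^\star$ and the geometric convergence of a finite Markov chain, and we include proofs of both. From \cite{zhao} we take the model, the algorithms, and the block matrices \eqref{eq:B}, but none of the lemmas.
\item We obtain $d=1-2\nu\mu$, where $\nu$ is the monotonicity constant, for every $i\ge0$. The proof uses neither bounded gradient disagreement nor the zero-sum condition. In particular, \textbf{ATC-ITC} is stable in general-sum games without any access to the opponent's gradients.
\end{enumerate}

\noindent\textbf{Notation:} Random quantities are in boldface, $\one$ is the all-ones vector, and $[u;v]$ stacks $u$ above $v$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\rms{\boldsymbol{U}}\triangleq(\E\|\boldsymbol{U}\|^2)^{1/2}$, which also satisfies the triangle inequality.

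\section{Network Model and Algorithms}

\subsection{Network Model}

Team $t$ combines its own strategies through a nonnegative matrix $A^{(t)}=[a^{(t)}_{\ell k}]$, indexed by $\cN^{(t)}$. Estimates of the opposing strategy are combined through a nonnegative $K\times K$ matrix, partitioned by teams:
\begin{equation}
C=[c_{\ell k}]=\begin{bmatrix}C^{(1)}&C^{(12)}\\ C^{(21)}&C^{(2)}\end{bmatrix}.
\end{equation}
In each matrix, entry $(\ell,k)$ is the weight that agent $k$ gives to agent $\ell$. A nonnegative matrix is left-stochastic if each of its columns sums to one.

\subsection{Algorithm Description}

Agent $k$ holds $\bz_{k,i}=[\bx_{k,i};\by_{k,i}]\in\mathbb{R}^M$, where $M=M_1+M_2$. As in \cite{zhao}, it starts from $\bz_{k,-1}=0$. Its update direction is
\begin{equation}\label{eq:g}
g_k(z)\triangleq\begin{cases}
[\nabla_xJ_k(z);\,-\nabla_yJ_k(z)],&k\in\cN^{(1)},\\
[-\nabla_xJ_k(z);\,\nabla_yJ_k(z)],&k\in\cN^{(2)}.
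\end{cases}
\end{equation}
We call the block with the minus sign the \emph{inference block}, since it is the agent's guess of the opponent's gradient. Let $\widehat g_k$ be the same expression with stochastic gradients. At iteration $i\ge0$, \textbf{ATC-ITC} computes
\begin{equation}
[\boldsymbol{\phi}_{k,i};\boldsymbol{\psi}_{k,i}]=\bz_{k,i-1}-\mu\,\widehat g_k(\bz_{k,i-1})
\end{equation}
and then sets
\begin{align}
\bx_{k,i}&=\sum_{\ell\in\cN^{(1)}}a^{(1)}_{\ell k}\boldsymbol{\phi}_{\ell,i},&&k\in\cN^{(1)},\\
\bx_{k,i}&=\sum_{\ell\in\cN^{(1)}}\!c_{\ell k}\bx_{\ell,i}+\!\sum_{\ell\in\cN^{(2)}}\!c_{\ell k}\boldsymbol{\phi}_{\ell,i},&&k\in\cN^{(2)}.
\end{align}
The $\by_{k,i}$ are formed from the $\boldsymbol{\psi}_{\ell,i}$ by the same rules with the teams exchanged. \textbf{ATC-C} is the special case $C^{(1)}=0$, $C^{(2)}=0$, in which the inference blocks are never used. Hence there is only one recursion to analyze.

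Collect the iterates and the directions in $M\times K$ matrices:
\begin{align*}
\bZ_i&\triangleq[\bz_{1,i},\dots,\bz_{K,i}],\\
\bG_i&\triangleq[\widehat g_1(\bz_{1,i-1}),\dots,\widehat g_K(\bz_{K,i-1})].
\end{align*}
A subscript $x$ selects the first $M_1$ rows of such a matrix, and a subscript $y$ selects the rest. The algorithm becomes
\begin{equation}\label{eq:rec}
\bZ_{w,i}=(\bZ_{w,i-1}-\mu\bG_{w,i})B_w,\qquad w\in\{x,y\},
\end{equation}
where
\begin{equation}\label{eq:B}
B_x\triangleq\begin{bmatrix}A^{(1)}&A^{(1)}C^{(12)}\\0&C^{(2)}\end{bmatrix},\;
B_y\triangleq\begin{bmatrix}C^{(1)}&0\\A^{(2)}C^{(21)}&A^{(2)}\end{bmatrix}.
\end{equation}

\section{Convergence Analysis}

A Nash equilibrium of \eqref{eq:game} is a point $z^\star=[x^\star;y^\star]$ such that $x^\star$ minimizes $J^{(1)}(\cdot,y^\star)$ and $y^\star$ minimizes $J^{(2)}(x^\star,\cdot)$. The gradient operator of the game is
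\begin{equation}
F(z)\triangleq[\nabla_xJ^{(1)}(z);\,\nabla_yJ^{(2)}(z)].
\end{equation}

\subsection{Assumptions}

The following are Assumptions 1--4 and 6 of \cite{zhao}.

\begin{assumption}[\textbf{Combination matrices}]\label{as:A}
Each $A^{(t)}$ is primitive and left-stochastic. The weights in \eqref{eq:game} form its Perron vector: $p^{(t)}=(p_k)_{k\in\cN^{(t)}}$ satisfies $A^{(t)}p^{(t)}=p^{(t)}$.
\end{assumption}

\begin{assumption}[\textbf{Inference matrix}]\label{as:C}
The matrix $C$ is left-stochastic, and one of the following holds:
\begin{enumerate}
\item[(a)] $C^{(1)}$ and $C^{(2)}$ are zero (\textbf{ATC-C});
\item[(b)] $C^{(1)}$ and $C^{(2)}$ are irreducible, and $C^{(12)}$ and $C^{(21)}$ are nonzero (\textbf{ATC-ITC}).
\end{enumerate}
\end{assumption}

\begin{assumption}[\textbf{Strong monotonicity}]\label{as:mono}
There is $\nu>0$ such that $(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2$ for all $z,z'$.
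\end{assumption}

\begin{assumption}[\textbf{Lipschitz gradients}]\label{as:lip}
For all $k$, $w\in\{x,y\}$, $z=[x;y]$, and $z'=[x';y']$,
\[
\|\nabla_wJ_k(z)-\nabla_wJ_k(z')\|\le L_f(\|x-x'\|+\|y-y'\|).
\]
\end{assumption}

\begin{assumption}[\textbf{Gradient noise}]\label{as:noise}
Given the iterates up to time $i-1$, each error $\widehat{\nabla_wJ}_k(\bz_{k,i-1})-\nabla_wJ_k(\bz_{k,i-1})$ has mean zero and expected squared norm at most $\sigma^2$.
\end{assumption}

The theorem in \cite{zhao} has two more hypotheses. One is $J^{(1)}=-J^{(2)}$ in case (b). The other is the bounded disagreement condition
\begin{equation}\label{eq:bd}
\|\nabla_wJ_k(z)-\nabla_wJ^{(t)}(z)\|\le G
\end{equation}
for all $z$, $w$, $t$, and $k\in\cN^{(t)}$. It fails, for instance, when two teammates have quadratic risks with different Hessians. Theorem~\ref{thm:main} below assumes neither.

\subsection{Main Results}

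Let $\pi_x\triangleq[p^{(1)};0]$ and $\pi_y\triangleq[0;p^{(2)}]$. By Assumptions~\ref{as:A} and~\ref{as:C}, $B_w$ is left-stochastic and $B_w\pi_w=\pi_w$. For an $M\times K$ matrix $U=[u_1,\dots,u_K]$, define
\[
\overline U\triangleq[U_x\pi_x;\,U_y\pi_y],\quad
\cG(U)\triangleq[g_1(u_1),\dots,g_K(u_K)].
\]
The centroid of \cite{zhao} is $\bz_{c,i}\triangleq\overline{\bZ_i}$, which averages $x$ over Team 1 and $y$ over Team 2. Since $\pi_x$ and $\pi_y$ are probability vectors that give no weight to the inference blocks,
\begin{equation}\label{eq:bar}
\|\overline U\|\le\|U\|,\quad \overline{z\one^\top}=z,\quad \overline{\cG(z\one^\top)}=F(z).
\end{equation}
By Assumption~\ref{as:lip}, each block of $g_k$ and of $F$ is $\sqrt2L_f$-Lipschitz. Thus $g_k$, $\cG$, and $F$ are Lipschitz with constant $L\triangleq2L_f$, and in particular $\nu\le L$.

We need two standard facts, proved in Appendix~\ref{app:lemmas}.

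\begin{lemma}[\textbf{Equilibrium}]\label{lem:nash}
Under Assumptions~\ref{as:mono} and~\ref{as:lip}, the game has exactly one Nash equilibrium $z^\star$, and $F(z^\star)=0$.
\end{lemma}

\begin{lemma}[\textbf{Mixing}]\label{lem:mix}
Under Assumptions~\ref{as:A} and~\ref{as:C}, the numbers $\gamma_n\triangleq\max_w\|B_w^n-\pi_w\one^\top\|$, $n\ge1$, decay geometrically. Hence $\Gamma\triangleq1+\sum_{n\ge1}\gamma_n$ is finite.
\end{lemma}

With $Z^\star\triangleq z^\star\one^\top$, introduce three constants that do not depend on $\mu$:
\begin{equation}\label{eq:const}
\begin{gathered}
b\triangleq\|\cG(Z^\star)\|+\sqrt{2K}\,\sigma,\\
\rho\triangleq2\sqrt K\,\|z^\star\|+b/L,\qquad D\triangleq4\Gamma L^2\rho^2.
\end{gathered}
\end{equation}

\begin{theorem}[\textbf{Mean-square-error stability}]\label{thm:main}
Let Assumptions~\ref{as:A}--\ref{as:noise} hold, and let
\begin{equation}\label{eq:step}
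0<\mu\le\frac{\nu}{18K\Gamma L^2}.
\end{equation}
Then, for both algorithms and every $i\ge0$,
\begin{gather}
\E\|\bz_{c,i}-z^\star\|^2\le(1-2\nu\mu)\,\E\|\bz_{c,i-1}-z^\star\|^2+D\mu^2,\label{eq:main}\\
\sum_{k=1}^K\E\|\bz_{k,i}-\bz_{c,i}\|^2\le\Gamma D\mu^2.\label{eq:cons}
\end{gather}
Consequently,
\begin{equation}\label{eq:limsup}
\limsup_{i\to\infty}\E\|\bz_{c,i}-z^\star\|^2\le\frac{D\mu}{2\nu}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Relations \eqref{eq:main} and \eqref{eq:limsup} are \eqref{eq:target1} and \eqref{eq:target2}, so Theorem~\ref{thm:main} contains \cite[Theorem 1]{zhao}. By \eqref{eq:cons}, each individual agent also has limiting mean-square error $O(\mu)$.

\begin{remark}
The proof uses nothing about the inference blocks except their Lipschitz and noise bounds. They may be replaced by any directions that obey the same bounds, including zero. This covers the variant with partially observable opponent gradients in \cite[Corollary 1]{zhao}.
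\end{remark}

The constant $D$ involves the initial distance $\|z^\star\|$. The statement in \cite{zhao} leaves its constants unspecified, but its proof gives constants that are free of this distance. The next result, proved in Appendix~\ref{app:cor}, shows that nothing is lost in this respect.

\begin{corollary}[\textbf{Refined constants}]\label{cor:const}
Under Assumptions~\ref{as:A}--\ref{as:noise}, the inequality
\begin{align}
\E\|\bz_{c,i}-z^\star\|^2&\le(1-\nu\mu)\,\E\|\bz_{c,i-1}-z^\star\|^2\notag\\
&\quad+2\sigma^2\mu^2+3(\Gamma LH)^2\mu^3/\nu\label{eq:refined}
\end{align}
holds for every $i\ge0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu$ satisfies \eqref{eq:step}, and $H=2L\rho$;
\item[(ii)] the two further hypotheses of \cite{zhao} hold, $0<\mu\le\min\{\nu/(4L^2),1/(2\Gamma L)\}$, and $H=2\sqrt{2K}(G+\sigma)$.
\end{enumerate}
In both cases, $\limsup_i\E\|\bz_{c,i}-z^\star\|^2\le2\sigma^2\mu/\nu+O(\mu^2)$.
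\end{corollary}

\section{Conclusion}

The stability of \textbf{ATC-ITC} and \textbf{ATC-C} follows from one induction, because a bound on the past iterates gives the error recursion, and the error recursion extends that bound. Consensus is a by-product of the argument. The proof also explains why the zero-sum condition is not needed. The inference step affects the centroid only through a disagreement of order $\mu$, whether or not it predicts the opponent correctly.

\appendices

\section{Proof of Theorem \ref{thm:main}}

\subsection{Key Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
The map $z\mapsto z-(\nu/L^2)F(z)$ multiplies squared distances by at most $1-\nu^2/L^2$. By Banach's fixed point theorem, $F$ has exactly one zero. Assumption~\ref{as:mono}, applied with one block held fixed, shows that $J^{(1)}(\cdot,y)$ and $J^{(2)}(x,\cdot)$ are convex. The Nash equilibria are therefore the zeros of $F$.
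\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
This is Doeblin's argument. By symmetry, consider $B=B_x$, and draw an edge $\ell\to k$ when $B_{\ell k}>0$. The matrices $A^{(1)}C^{(12)}$ and $C^{(12)}$ have the same column sums. Hence every agent of Team 2 can be reached from Team 1: in one step in case (a), and through the irreducible block $C^{(2)}$ in case (b). By primitivity, agent 1 reaches each agent of Team 1 by walks of every sufficiently large length. So for some $m$ and $\varepsilon\in(0,1)$, all entries in the first row of $B^m$ are at least $\varepsilon$.

Subtracting $\varepsilon$ from these entries leaves a nonnegative matrix with column sums $1-\varepsilon$, which acts like $B^m$ on every $v$ with $\one^\top v=0$. For such $v$, therefore, $\|B^mv\|_1\le(1-\varepsilon)\|v\|_1$. The matrix $B$ preserves sums and does not increase $\|\cdot\|_1$, and the columns of $I-\pi_x\one^\top$ sum to zero. Thus each column of $B^n-\pi_x\one^\top=B^n(I-\pi_x\one^\top)$ has $\ell_1$-norm at most $2(1-\varepsilon)^{\lfloor n/m\rfloor}$.
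\end{proof}

\subsection{Main Proof}\label{app:main}

Denote the network error, the centroid error, and the disagreement by
\begin{gather*}
r_i\triangleq\rms{\bZ_i-Z^\star},\qquad e_i\triangleq\rms{\bz_{c,i}-z^\star},\\
\delta_i\triangleq\rms{\bZ_i-\bz_{c,i}\one^\top}.
\end{gather*}
By \eqref{eq:bar} and the triangle inequality, $e_i\le r_i\le\delta_i+\sqrt K e_i$. Assumption~\ref{as:noise} gives $\rms{\bG_i-\cG(\bZ_{i-1})}\le\sqrt{2K}\sigma$. Since $\cG$ is $L$-Lipschitz,
\begin{equation}\label{eq:grad}
\rms{\bG_i}\le b+Lr_{i-1}.
\end{equation}
In particular, all iterates have finite second moments.

\emph{Step 1: Unroll the recursion.} From \eqref{eq:rec} and $\bZ_{-1}=0$ we get $\bZ_{w,i}=-\mu\sum_{j=0}^i\bG_{w,j}B_w^{i-j+1}$. Since $B_w\pi_w=\pi_w$,
\begin{equation}\label{eq:unroll}
\bZ_{w,i}(I-\pi_w\one^\top)=-\mu\sum_{j=0}^i\bG_{w,j}\big(B_w^{i-j+1}-\pi_w\one^\top\big).
\end{equation}
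Stack these identities for $w=x,y$. The left side becomes $\bZ_i-\bz_{c,i}\one^\top$, and the $j$th summand has norm at most $\gamma_{i-j+1}\|\bG_j\|$. Hence
\begin{equation}\label{eq:delta}
\delta_i\le\mu(\Gamma-1)\max_{0\le j\le i}\rms{\bG_j},\qquad\delta_{-1}=0.
\end{equation}

\emph{Step 2: Expand the square.} Multiplying \eqref{eq:rec} by $\pi_w$ gives
\[
\bz_{c,i}=\bz_{c,i-1}-\mu\bh_i,\qquad\bh_i\triangleq\overline{\bG_i}.
\]
Given the past iterates, $\bh_i$ has mean $\overline{\cG(\bZ_{i-1})}$. By \eqref{eq:bar},
\begin{equation}\label{eq:bias}
\big\|\overline{\cG(\bZ_{i-1})}-F(\bz_{c,i-1})\big\|\le L\|\bZ_{i-1}-\bz_{c,i-1}\one^\top\|.
\end{equation}
Strong monotonicity, $F(z^\star)=0$, and the Cauchy--Schwarz inequality now give
\[
\E\big[(\bz_{c,i-1}-z^\star)^\top\bh_i\big]\ge\nu e_{i-1}^2-Le_{i-1}\delta_{i-1}.
\]
Therefore
\begin{equation}\label{eq:square}
e_i^2\le(1-2\nu\mu)e_{i-1}^2+2\mu Le_{i-1}\delta_{i-1}+\mu^2\rms{\bh_i}^2.
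\end{equation}

\emph{Step 3: Induction.} We claim that $r_i\le\rho$ for all $i$. Initially, $r_{-1}=\sqrt K\|z^\star\|\le\rho/2$. Fix $i\ge0$ and suppose that $r_j\le\rho$ for all $j<i$. Since $b\le L\rho$, relations \eqref{eq:grad} and \eqref{eq:delta} give, for $0\le j\le i$,
\begin{equation}\label{eq:bounds}
\rms{\bh_j}\le\rms{\bG_j}\le2L\rho,\quad\delta_j\le2\mu(\Gamma-1)L\rho.
\end{equation}
Also $e_{j-1}\le r_{j-1}\le\rho$. The last two terms of \eqref{eq:square} at time $j$ thus add up to at most $4(\Gamma-1)L^2\rho^2\mu^2+4L^2\rho^2\mu^2=D\mu^2$, so
\begin{equation}\label{eq:onestep}
e_j^2\le(1-2\nu\mu)e_{j-1}^2+D\mu^2,\qquad0\le j\le i.
\end{equation}
As $0<2\nu\mu<1$, iterating this inequality yields
\begin{equation}\label{eq:iterated}
e_i^2\le(1-2\nu\mu)^{i+1}\|z^\star\|^2+\frac{D\mu}{2\nu}.
\end{equation}
Using \eqref{eq:step} and $\nu\le L$, we conclude that
\begin{align*}
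r_i&\le\delta_i+\sqrt Ke_i\\
&\le2\mu\Gamma L\rho+\sqrt K\|z^\star\|+\rho\sqrt{2K\Gamma L^2\mu/\nu}\\
&\le\frac\rho9+\frac\rho2+\frac\rho3\le\rho.
\end{align*}
This proves the claim. Hence \eqref{eq:bounds}, \eqref{eq:onestep}, and \eqref{eq:iterated} hold at all times, and they give \eqref{eq:cons}, \eqref{eq:main}, and \eqref{eq:limsup}, respectively.\hfill$\square$

\begin{remark}
The algorithms of \cite{zhao} start at zero, but the same induction handles any deterministic start. Take $\rho=2(\sqrt K+\Gamma)r_{-1}+b/L$, so that $\delta_{-1}\le\rho$, and halve the bound \eqref{eq:step}. Since $\one^\top(B_w^n-\pi_w\one^\top)=0$, the initial state adds at most $\gamma_{i+1}r_{-1}$ to the bound on $\delta_i$ for $i\ge0$. It therefore adds at most $2\mu L\rho^2\gamma_j$ to \eqref{eq:onestep}, with $\gamma_0\triangleq1$. These terms sum to at most $D\mu/(2\nu)$, so $e_i^2\le r_{-1}^2+D\mu/\nu$. Thus $r_i\le\rho/9+(\Gamma+\sqrt K)r_{-1}+\rho/3\le\rho$, as before. By Lemma~\ref{lem:mix}, the extra term in \eqref{eq:onestep} is $O(\mu^2)$ after $O(\log(1/\mu))$ iterations, which gives \eqref{eq:target1} and \eqref{eq:target2}.
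\end{remark}

\section{Proof of Corollary \ref{cor:const}}\label{app:cor}

Each block of the noise in $\bh_i$ is a convex combination of gradient errors. By Jensen's inequality, this noise has second moment at most $2\sigma^2$. It is orthogonal to the conditional mean of $\bh_i$, so \eqref{eq:bias} and $\|F(z)\|\le L\|z-z^\star\|$ give
\[
\rms{\bh_i}^2\le2L^2(e_{i-1}^2+\delta_{i-1}^2)+2\sigma^2.
\]
Insert this and $2Le\delta\le\nu e^2/2+2L^2\delta^2/\nu$ into \eqref{eq:square}, which holds for every $\mu>0$. In both cases $\mu\le\nu/(4L^2)$, so
\[
e_i^2\le(1-\nu\mu)e_{i-1}^2+2\sigma^2\mu^2+3\mu L^2\delta_{i-1}^2/\nu.
\]
It remains to show that $\delta_i\le\mu\Gamma H$ for all $i$. In case (i), this follows from \eqref{eq:bounds}.

In case (ii), we may assume that each block of $g_k(z)-F(z)$ has norm at most $G$. For a zero-sum game this is \eqref{eq:bd}. For \textbf{ATC-C}, the inference blocks do not affect the iterates, so we may redefine them as the corresponding blocks of $F$, without noise. Because $\one^\top(B_w^n-\pi_w\one^\top)=0$, we can replace $\bG_j$ in \eqref{eq:unroll} and \eqref{eq:delta} by $\bG_j-F(\bz_{c,j-1})\one^\top$, and
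\[
\rms{\bG_j-F(\bz_{c,j-1})\one^\top}\le L\delta_{j-1}+\sqrt{2K}(G+\sigma).
\]
Thus $\delta_i\le\mu\Gamma(L\max_{j<i}\delta_j+H/2)$. Since $\mu\Gamma L\le1/2$ and $\delta_{-1}=0$, induction gives $\delta_i\le\mu\Gamma H$. This proves \eqref{eq:refined}, and iterating it gives the limiting bound.\hfill$\square$

\end{document}
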